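# The Width of Robust Federated Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust federated inference, a server combines $n$ probit vectors over $K$ classes, of which $f$ may be corrupted. DeepSets with trimmed-mean pooling perform well on this task. We ask how wide they must be, and what trimming provides that an ordinary DeepSet could not. We measure a network by the smallest $c$ for which it preserves the decision of the honest average whenever the margin exceeds $c$ times the clients' dissimilarity. With trimmed pooling and latent width $\log K\lesssim p<K-1$, the best $c$ is $\min\{\sqrt{K/p},\sqrt n\}$, up to a factor $O(\sqrt{\log K})$ that becomes constant when $p\ge K^{\Omega(1)}$. At $p=K-1$ it drops to $\Theta(\sqrt{f/n})$. For mean pooling, and a class of encoders containing the standard neural networks, the same law holds with $p/f$ in place of $p$, and the drop occurs at width $(f+o(f))(K-1)$. Trimming is therefore worth a factor $f$ in width.

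## 1 Introduction

Federated inference lets a server answer a query by combining the predictions of models that stay with their owners. Dhasade et al. (2025) studied this setting when some predictions are corrupted. They proved that the coordinate-wise trimmed mean (CWTM) preserves the decision of the honest average once the margin exceeds $O(\sqrt{f/n})$ times the dissimilarity between clients. They then proposed a DeepSet that encodes each probit in $\mathbb R^p$, pools the encodings by CWTM, and decodes the result.

The role of this architecture is only partly understood. Their DeepSet certificate refers to the network's own clean output, and gives no guidance on $p$. Their formal case for trimming compares two upper bounds, so it does not exclude an equally robust network with mean pooling. In this paper, we fix the honest average as the reference and determine what each architecture can certify at a given width.

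### 1.1 Main Contributions

**The certificate as a function of width.** For trimmed pooling, we find the optimal certificate up to a logarithmic factor (Table 1). The lower bound holds for every continuous encoder and every pooling operator. When $p\le K/n$, as may happen with the vocabulary of a language model, no such network beats the certificate of a plurality vote by more than a constant factor.

**The value of trimming.** We show that, under mean pooling, $f$ corrupted clients effectively divide the width by $f+1$. We match this bound by showing that $f+o(f)$ power sums of a scalar feature determine a robust average with the best possible robustness coefficient.

| Best constant $c$ | Trimmed pooling ($q=p$) | Mean pooling ($q=p/f$) |
|---|---|---|
| $\infty$ | | $p\le f$ |
| $\widetilde\Theta(\min\{\sqrt{K/q},\sqrt n\})$ | $\log K\lesssim p<K-1$ | $f\log K\lesssim p<(f+1)(K-1)$ |
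| $\Theta(\sqrt{f/n})$ | $p\ge K-1$ | $p\ge(f+o(f))(K-1)$ |

*Table 1: Results for $1\le f\le n/3$. The tilde hides a factor $O(\sqrt{\log K})$, which is constant when $q\ge K^{\Omega(1)}$.*

### 1.2 Related Work

**Robust aggregation.** Allouah et al. (2023) introduced $(f,\kappa)$-robust averaging and proved that $\kappa\ge f/(n-2f)$ for every rule; see also Bareilles et al. (2026). Theorem 1 of Dhasade et al. (2025) is the closest result to ours. It covers the identity encoder, of width $K$. Pillutla et al. (2022) approximate the geometric median through successive weighted averages, whereas a DeepSet pools only once.

**Width of DeepSets.** DeepSets (Zaheer et al., 2017) on $n$ scalars are universal exactly from width $n$ (Wagstaff et al., 2022). On $n$ points of $\mathbb R^d$, width $2nd+1$ suffices (Amir et al., 2023) and $d(n-1)$ is necessary (Syed et al., 2026). These results give a mean-pooled robust aggregator of width $O(nK)$, which we reduce to the optimal order $fK$. Their lower bounds concern worst-case target functions and do not apply to our task.

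**Techniques.** Decoding a class from several partitions of the labels is a known idea (Medini et al., 2019). Topological bounds on real-valued messages go back at least to Mount and Reiter (1974), and our hard instances resemble multiparty set disjointness (Alon et al., 1999). Banakh et al. (2019) study when repeated sums of a continuum have interior, a phenomenon related to our attack on mean pooling. Counting sign changes is classical in moment problems (Karlin and Studden, 1966), and Gan et al. (2018) estimate quantiles from moments.

## 2 Problem of Certification at a Given Width

Throughout, $K\ge2$ and $1\le f\le n/3$, unless stated otherwise. Implicit constants are absolute. An honest profile is $\mathbf h=(h_1,\dots,h_n)$, with each $h_i$ in the probability simplex $\Delta^K\subset\mathbb R^K$. Its average is $\bar h$, and its dissimilarity $\sigma(\mathbf h)$ is given by
$$\sigma(\mathbf h)^2=\max_{k\in[K]}\frac1n\sum_{i=1}^n\big([h_i]_k-[\bar h]_k\big)^2 .$$
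Let $\mathrm{margin}(\bar h)$ be the gap between the two largest coordinates of $\bar h$, which is zero in case of a tie. Let $\Gamma_f(\mathbf h)$ be the set of profiles that differ from $\mathbf h$ in at most $f$ entries.

**Definition 1 (Certificate).** An aggregator $\psi:(\Delta^K)^n\to[K]$ is *$c$-certified* if, whenever $\mathrm{margin}(\bar h)>c\,\sigma(\mathbf h)$,
$$\psi(\mathbf z)=\arg\max_k[\bar h]_k\qquad\text{for all }\mathbf z\in\Gamma_f(\mathbf h).$$

For any distribution of queries, the probability that corruptions can make such a $\psi$ disagree with the honest average is at most $\mathbb P[\mathrm{margin}\le c\sigma]$. This is the form of the robustness-gap bound in Theorem 1 of Dhasade et al. (2025).

**DeepSet aggregators.** A DeepSet of width $p$ has the form
$$\psi(\mathbf z)=\arg\max_k\big[\mu\big(\mathrm{Pool}(\rho(z_1),\dots,\rho(z_n))\big)\big]_k .$$
The encoder $\rho:\Delta^K\to\mathbb R^p$ is continuous, the decoder $\mu:\mathbb R^p\to\mathbb R^K$ is arbitrary, and ties are broken by a fixed rule. *Trimmed pooling* averages each coordinate after deleting its $f$ largest and $f$ smallest values. *Mean pooling* deletes nothing.

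Let $c_{\rm TM}(p)$ be the infimum of the constants certified by DeepSets of width $p$ with trimmed pooling. Define $c_{\rm mean}(p)$ likewise for mean pooling and *tame* encoders, meaning those definable in an o-minimal expansion of the real field. Every finite network built from polynomials, maxima, ReLU, sigmoid, tanh, softmax and GELU is tame (Speissegger, 1999).

**Definition 2 (Allouah et al., 2023).** A rule $A:\mathbb R^n\to\mathbb R$ is *$(f,\kappa)$-robust* if $|A(X)-\bar X_S|\le\sqrt\kappa\,\mathrm{sd}_S(X)$ for every $X$ and every $S\subset[n]$ of size $n-f$. Here $\bar X_S$ and $\mathrm{sd}_S(X)$ are the mean and standard deviation of the entries indexed by $S$.

They show that the trimmed mean is $(f,\kappa)$-robust with $\kappa=\frac{6f}{n-2f}\big(1+\frac f{n-2f}\big)$, which is at most $36f/n$ in our range.

## 3 Trimmed mean as pooling operator

For an integer $q\ge2\lceil\log_2K\rceil$, let $L(q)$ be the least $L\ge1$ with $\lfloor q/L\rfloor^L\ge K$. We always have $L(q)\le\lceil\log_2K\rceil$. Moreover, $L(q)\le2$ when $q\ge2\lceil\sqrt K\rceil$, and $L(q)$ is bounded in terms of $\delta$ when $q\ge K^\delta$.

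**Theorem 1.**

(a) *If $p\ge K-1$, then $c_{\rm TM}(p)=\Theta(\sqrt{f/n})$.*

(b) *If $1\le p\le K-2$, then*
$$c_{\rm TM}(p)\ge\tfrac1{48}\min\{\sqrt{K/p},\sqrt n\}.$$
*The same bound holds for every aggregator that depends only on $\rho(z_1),\dots,\rho(z_n)$.*

(c) *If $2\lceil\log_2K\rceil\le p\le K-2$, then $c_{\rm TM}(p)=O(\min\{\sqrt{L(p)K/p},\sqrt n\})$.*

The proof is in Appendix A. The encoder in (c) records the largest probability within each of several groups of classes, and its decoder is linear.

For (b), a continuous encoder of width $p$ cannot keep track of more than $p$ of the classes in any block. We find many blocks that share a single class and all lose track of it. Spreading the clients over these blocks keeps the dissimilarity small, while the shared class changes the decision.

The term $\sqrt n$ has a simple meaning. If the margin exceeds $2\sqrt n\,\sigma$, all honest clients have the same top class, so a plurality vote is $2\sqrt n$-certified.

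## 4 Averaging as pooling operator

We now remove the trimming. For ReLU encoders, this destroys every certificate.

**Counter example.** Let $\rho$ be piecewise affine, of any width. Put $b=(e_1+e_2)/2$ and $e=e_1-e_2$. There are vectors $a_\pm$ with $\rho(b\pm te)=\rho(b)+ta_\pm$ for small $t\ge0$. Let $n-f$ clients report $b+te$, one report $b-(n-f)te$, and the rest report $b$. For small $t>0$, replacing $t$ by $-t$ leaves the pooled mean unchanged. The two profiles are corruptions of unanimous profiles with different winners, so no finite $c$ is certified. Amir et al. (2023) use local linearity similarly to rule out injectivity.

Polynomial features behave differently.

**Theorem 2.** *There are integers $m(f)\le8f$, with $m(f)\le f+O(f^{3/5}\log(2f))$, such that the following holds for all $n>2f\ge2$. Some $\big(f,\frac f{n-2f}\big)$-robust rule on $\mathbb R^n$ depends only on the power sums $\sum_iX_i^j$ for $1\le j\le m(f)$.*

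The proof is in Appendix B. No rule has a smaller coefficient, even with access to all the inputs. We can thus replace each trimmed feature by $m(f)$ averaged ones. The next theorem shows that this overhead is necessary.

**Theorem 3.**

(a) *If $p\ge m(f)(K-1)$, then $c_{\rm mean}(p)=\Theta(\sqrt{f/n})$.*

(b) *If $p\le f$, then $c_{\rm mean}(p)=\infty$. If $f<p<(f+1)(K-1)$, then*
$$c_{\rm mean}(p)\ge\tfrac1{48}\min\{\sqrt{(f+1)K/p},\sqrt n\}.$$

(c) *If $16f\lceil\log_2K\rceil\le p<(f+1)(K-1)$, then $c_{\rm mean}(p)=O(\min\{\sqrt{LfK/p},\sqrt n\})$, where $L=L(\lfloor p/(8f)\rfloor)$.*

The proof is in Appendix C. For (b), consider the set of sums of $j$ encodings. Its dimension is at most $p$, so for some $j\le f$ one more summand adds at most $p/(f+1)$ dimensions. The corrupted clients can cancel everything else that an honest client contributes. A fixed-point argument lets them do so for all honest clients at once.

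In particular, fix $f$ and $K$, and ask for a constant $c$ that tends to zero as $n$ grows. The least sufficient width is exactly $K-1$ with trimming. Without trimming, it lies between $(f+1)(K-1)$ and $(f+o(f))(K-1)$.

## 5 Conclusion

We determined how the certificate of a DeepSet aggregator depends on its width, and showed that trimming saves a factor $f$. These results concern expressivity in exact arithmetic, with the honest average as reference. We do not claim that the decoder of Theorem 2 is efficient or numerically stable. Definition 1 is scale-free, and our hard instances have small absolute margins. It remains open to close the logarithmic gap at small widths and to extend Theorem 3(b) to all continuous encoders.

## A Proof of Theorem 1

We first prove two lemmas, which are also used for Theorem 3.

### A.1 Certificates from scalar rules

**Lemma 1.** *Let $A$ be $(f,\kappa)$-robust. By applying $A$ separately to continuous piecewise linear features of the probits, one can certify:*

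1. *$c=5(\sqrt\kappa+\sqrt{f/n})$, with $K-1$ features;*
2. *$c=4\sqrt{(1+\kappa)\min\{K/G,n\}}$, with $GL$ features, for any integers $2\le G\le K$ and $L$ with $G^L\ge K$.*

*Proof.* Let $S$ be a set of $n-f$ uncorrupted clients. For a feature $\phi$, write $\phi_i=\phi(h_i)$, and let $\hat\phi$ be the output of $A$ on the reported values.

(1) We follow the estimate of Dhasade et al. (2025). For $k<K$, take $\phi(z)=[z]_k-[z]_K$. Let $\bar\phi$ and $s\le2\sigma$ be its mean and standard deviation over the honest profile. Then $\mathrm{sd}_S(\phi)\le\sqrt{n/(n-f)}\,s$, and Cauchy–Schwarz gives $|\bar\phi_S-\bar\phi|\le\sqrt{f/(n-f)}\,s$. Since $n/(n-f)\le3/2$,
$$|\hat\phi-\bar\phi|\le\tfrac52(\sqrt\kappa+\sqrt{f/n})\,\sigma .$$
Give class $k$ the score $\hat\phi$, and class $K$ the score $0$. Each error is below half the margin, so the correct class wins.

(2) Write $k-1$ in base $G$, with digits $d_1,\dots,d_L$ starting from the least significant. Give class $k$ the $L$ labels $d_1,\ d_1+d_2,\ \dots,\ d_1+d_L$, modulo $G$. Together they determine $k$. Each label partitions $[K]$ into $G$ nonempty groups of size at most $\lceil K/G\rceil\le2K/G$.

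For each group $C$, take $\phi(z)=\max_{k\in C}[z]_k$. Then
$$(\phi_i-\phi(\bar h))^2\le\max_{k\in C}([h_i]_k-[\bar h]_k)^2.$$
The right side is at most $n\sigma^2$, and its sum over $i$ is at most $n|C|\sigma^2$. By Cauchy–Schwarz,
$$|\hat\phi-\phi(\bar h)|^2\le\big(\sqrt\kappa\,\mathrm{sd}_S(\phi)+|\bar\phi_S-\phi(\bar h)|\big)^2\le\frac{1+\kappa}{n-f}\sum_{i\in S}(\phi_i-\phi(\bar h))^2\le3(1+\kappa)\min\{K/G,n\}\,\sigma^2 .$$
Each error is below half the margin. In every partition, the group containing the correct class therefore has the strictly largest estimate. Score each class by the sum of the estimates of its $L$ groups. ∎

### A.2 Indistinguishable profiles

For $0<\varepsilon\le1/(2K)$ and $\xi\in[0,2]^K$, define the probit
$$z_\varepsilon(\xi)=\tfrac1K\mathbf 1+\varepsilon\Big(\xi-\tfrac1K\textstyle\sum_j[\xi]_j\mathbf 1\Big).$$
For a block $B\subset[K-1]$, let $Q_B$ be the cube of vectors whose coordinates in $B$ lie in $[0,1]$, whose $K$-th coordinate is $1/2$, and whose other coordinates vanish. For $k\in B$, a *$(B,k)$-pair* is a pair $\xi,\xi'\in Q_B$ with $[\xi]_k=1$ and $[\xi']_k=0$.

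Call $\psi$ *$q$-confusable* if one can choose $\varepsilon$ and declare some $(B,k)$ *good* so that the following hold.

- **(C1)** For each $B$, all but at most $q$ of the $k\in B$ make $(B,k)$ good.
- **(C2)** For any good $(B_1,k_1),\dots,(B_N,k_N)$ with $N\le n-f$, there are $(B_i,k_i)$-pairs $(\xi_i,\xi_i')$ and $\mathbf u,\mathbf u'\in(\Delta^K)^f$ such that, for all $\mathbf y\in(\Delta^K)^{n-f-N}$,
$$\psi(z_\varepsilon(\xi_1),\dots,z_\varepsilon(\xi_N),\mathbf y,\mathbf u)=\psi(z_\varepsilon(\xi'_1),\dots,z_\varepsilon(\xi'_N),\mathbf y,\mathbf u').$$

**Lemma 2.** *If $\psi$ is $c$-certified and $q$-confusable with $q\le K-2$, then $q\ge1$ and $c\ge\frac1{48}\sqrt{\min\{K/q,n\}}$.*

*Proof.* In each case below, we complete the vectors from (C2) to two honest profiles $(z_\varepsilon(\xi_i))_{i\le n}$ and $(z_\varepsilon(\xi_i'))_{i\le n}$ with different winners. Corrupting the last $f$ clients makes $\psi$ return the same answer on both. Hence one of them has $\mathrm{margin}\le c\sigma$. The map $z_\varepsilon$ multiplies margins by $\varepsilon$, and dissimilarities by at most $2\varepsilon$.

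If $q=0$, then $(\{1\},1)$ is good. Give every client its unique pair $(e_1+e_K/2,\ e_K/2)$. Both profiles have positive margin and $\sigma=0$, a contradiction. So $q\ge1$. Put $M=\min\{K/q,n\}$.

**(i) The case $M<36$.** By (C1), some $([K-1],k)$ is good. Use it for the first $N=\lceil n/2\rceil$ clients, and give all others the vector $2(e_k+e_K)$ in both profiles. Let $\lambda=N/n\in[1/2,2/3]$.

Coordinate $K$ has mean $2(1-\lambda)+\lambda/2$. Coordinate $k$ has mean $2(1-\lambda)+\lambda$ in one profile and $2(1-\lambda)$ in the other. All other means are at most $\lambda\le2(1-\lambda)$. Both margins are thus at least $1/4$, and all standard deviations are at most $1$. It follows that $c\ge1/8\ge\sqrt M/48$.

**(ii) The case $M\ge36$.** By (C1) and double counting, there is a $k$ such that $(B,k)$ is good for at least half of the blocks $B\ni k$ of size $2q$. Choose uniformly at random $\lfloor(K-2)/(2q-1)\rfloor\ge K/(4q)$ disjoint subsets of $[K-1]\setminus\{k\}$, each of size $2q-1$, and add $k$ to each. In expectation at least half are good. So there are $T\ge K/(8q)$ good blocks that pairwise meet only in $k$.

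Assign these blocks cyclically to the first $n-f$ clients. Give the last $f$ clients the pair $(e_k+e_K/2,\ e_K/2)$. Coordinate $k$ is constantly $1$ in one profile and $0$ in the other, and coordinate $K$ is constantly $1/2$. Any other coordinate lies in $[0,1]$, and is nonzero for at most a fraction $1/T+1/n\le9/M\le1/4$ of the clients. Both margins are at least $1/4$, and all standard deviations are at most $3/\sqrt M$. It follows that $c\ge\sqrt M/24$. ∎

### A.3 Proof of the theorem

Lebesgue's covering theorem states that if finitely many closed sets cover $[0,1]^{q+1}$ and none meets two opposite facets, then some point lies in $q+2$ of them (Hurewicz and Wallman, 1941, Ch. IV). We use the following consequence.

> **(L)** A continuous map from $[0,1]^{q+1}$ to a compact metric space of covering dimension at most $q$ has a fibre that meets two opposite facets.

Indeed, otherwise each point of the target has a neighbourhood whose preimage meets no two opposite facets. Refine these neighbourhoods to a finite closed cover of multiplicity at most $q+1$. Its pullback contradicts Lebesgue's theorem.

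**Part (b).** Take $\varepsilon=1/(2K)$. Call $(B,k)$ good if $\rho\circ z_\varepsilon$ takes equal values on some $(B,k)$-pair. Then (C2) holds with $\mathbf u=\mathbf u'$. If $B'\subset B$ consisted of $p+1$ classes that are not good, the restriction of $\rho\circ z_\varepsilon$ to $Q_{B'}\subset Q_B$ would contradict (L). So $\psi$ is $p$-confusable, and Lemma 2 applies.

**Parts (a) and (c).** The upper bounds follow from Lemma 1 with the trimmed mean, padding the encoder with zeros. In (c), take $L=L(p)$ and $G=\lfloor p/L\rfloor\ge p/(2L)$.

The lower bound in (a) is the usual two-point argument, and holds for every aggregator. With $b,e$ as in Section 4, let $2f$ clients hold $b\pm e/4$ and the others hold $b$. The two choices of sign give different winners, and the two profiles have a common corruption. Both have $\mathrm{margin}/\sigma=2\sqrt{2f/(n-2f)}$. ∎

## B Proof of Theorem 2

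Notation in this appendix is local to it.

### B.1 Reduction to two samples

Fix the values of the first $m$ power sums, and let $\kappa=f/(n-2f)$. Consider the closed intervals with endpoints $\bar X_S\pm\sqrt\kappa\,\mathrm{sd}_S(X)$, over all $X$ with these power sums and all $S$ of size $n-f$. If they intersect pairwise, the supremum of their left endpoints belongs to all of them and defines the required rule.

Suppose that two of the intervals, arising from $X$ and $Y$, are disjoint. The functional
$$\Lambda(\phi)=\sum_i\phi(X_i)-\sum_i\phi(Y_i)$$
vanishes on polynomials of degree at most $m$, and this property survives affine changes of variable. We derive a contradiction for the stated values of $m$.

Translate so that the interval of $X$ lies in $(0,\infty)$ and that of $Y$ in $(-\infty,0)$. Write $X=(x,u)$ and $Y=(y,v)$, where $x,y\in\mathbb R^{n-f}$ define the intervals and $u,v\in\mathbb R^f$. Since $\kappa/(1+\kappa)=f/(n-f)$, we obtain
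$$\textstyle\sum x_i>\sqrt f\,\|x\|_2,\qquad\sum y_i<-\sqrt f\,\|y\|_2 .$$
After replacing $(X,Y)$ by $(-Y,-X)$ if necessary, and rescaling, there is $\beta\in(0,1]$ with
$$\textstyle\|x\|_2^2=f/\beta^2,\quad\|y\|_2^2=f\beta^2,\quad\beta\sum x_i>f,\quad-\sum y_i>f\beta .$$
Define
$$r(t)=\frac{(t+\beta)^2}{1+t^2},\qquad s(t)=\frac{(1-\beta t)^2}{1+t^2},$$
$$E=\sum x_i^2s(x_i)+\sum r(u_i)+\sum y_i^2r(y_i)+\sum s(v_i)\ \ge0 .$$
We have the three identities
$$r(t)=\beta^2+2\beta t-\beta^2t^2+t^2s(t)=(t+\beta)^2-t^2r(t)=1+\beta^2-s(t).$$
Applying them to $x$, $y$ and $v$ respectively gives
$$\Lambda(r)=2\Big(\beta\sum x_i-f\Big)+2\beta\Big(-\sum y_i-f\beta\Big)+E>E.\tag{1}$$

### B.2 The bound $m\le8f$

Fewer than $f$ entries of $y$ satisfy $|y_i|>1$. Let $\tau$ range over these entries and those of $v$, and put
$$M(t)=\prod_\tau\frac{\tau^2-t^2}{\tau^2+1},\qquad P(t)=r(t)\big(1+t^2M(t)^2\big).$$
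Since $M(\pm\mathrm i)=1$, the function $P$ is a polynomial, of degree at most $8f-2$. Each factor of $M$ has modulus at most $1$ on $[-1,1]$. Hence $|M(y_i)|\le1$ and $M(v_i)=0$ for all $i$. By (1),
$$\Lambda(P)\ge\Lambda(r)-\sum y_i^2r(y_i)>0,$$
which is a contradiction for $m=8f$.

### B.3 The bound $m\le f+O(f^{3/5}\log f)$

We may assume that $f$ is large. Let $g(t)=\#\{i:X_i>t\}-\#\{i:Y_i>t\}$. This function has compact support, and $\Lambda(\phi)=\int g\phi'$. Also,
$$r'(t)=\frac{N(t)}{(1+t^2)^2},\qquad N(t)=2(t+\beta)(1-\beta t).$$

**(i) The negative part of $g$.** Put $w(t)=\frac{t^2}{1+t^2}r(t)s(t)$. Since $r+s\le2$, we have $w\le\min\{1,2r,2s,2t^2r,2t^2s\}$. We claim that
$$-g(t)w(t)\le42f^3E\qquad\text{for all }t.\tag{2}$$

Let $\alpha=1/\beta$. Round $x_i$ to $\alpha$ if $x_i>\alpha/2$, and to $0$ otherwise. Round $y_i$ to $-\beta$ if $y_i<-\beta/2$, and to $0$ otherwise. Round every $u_i$ to $-\beta$ and every $v_i$ to $\alpha$. If $a$ entries of $x$ and $b$ entries of $y$ are rounded to nonzero values, the rounded version of $g$ is
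$$g^\circ=(b-f)\mathbf 1_{[-\beta,0)}+(a-f)\mathbf 1_{[0,\alpha)}.$$

The difference $g^\circ(t)-g(t)$ is at most the number of entries of the types below. The bounds in the second column follow by monotonicity on the indicated intervals.

| Entry | Its term in $E$ is at least |
|---|---|
| $u_i\le t<-\beta$ | $r(t)$ |
| $\alpha\le t<v_i$ | $s(t)$ |
| $x_i\le t<0$ | $t^2s(t)$ |
| $\alpha/2<x_i\le t<\alpha$ | $s(t)/5$ |
| $0\le t<y_i$, or $-\beta\le t<y_i<-\beta/2$ | $t^2r(t)$ |

Each term is at least $w(t)/10$, so $(g^\circ-g)w\le10E$.

Suppose $a<f$. The vector $\xi=\beta x$ has norm $\sqrt f$, while its rounding $\xi^\circ\in\{0,1\}^{n-f}$ has norm at most $\sqrt{f-1}$. Therefore
$$\sum\xi_i^2(1-\xi_i)^2\ge\tfrac14\|\xi-\xi^\circ\|_2^2\ge\frac1{16f}.$$
Since $x_i^2/(1+x_i^2)\ge\xi_i^2/(2f)$, we get $E\ge1/(32f^2)$.

If $b<f$, the same argument with $\xi=-y/\beta$ and $1+y_i^2\le2f$ gives $E\ge\beta^4/(32f^2)$, and $w\le\beta^4$ on $[-\beta,0]$. As $-g^\circ\le f$, we conclude that $-g^\circ w\le32f^3E$ everywhere. This proves (2).

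**(ii) Sign changes of $g$.** Let $R_0=f^{1/5}$. At most $f+f^{3/5}$ entries of $Y$ lie outside $[-R_0,R_0]$. The function $g$ is integer-valued, and increases only at entries of $Y$, by at most one per entry. Each passage from a negative to a positive value thus uses two entries. Upward and downward passages alternate, so $g$ has at most $f+f^{3/5}+2$ sign changes on the two outer half-lines. Let $Z_0$ contain one separating point for each.

Take $R=\min\{f,R_0/U^2\}$, with $U$ uniform on $(0,1)$. Direct integration gives $\mathbb ER\le2f^{3/5}$ and
$$\mathbb E\big[(1+R/\tau)\mathbf 1_{R<\tau}\big]=1-R_0/\tau\qquad\text{for }R_0<\tau\le f.$$
For $\tau>f$, this expectation is at most $1+2f^{-2/5}$. We can therefore fix $R\in[R_0,f]$ with
$$D:=\sum_{\tau\in Z_0,\ |\tau|>R}\Big(1+\frac R{|\tau|}\Big)+12R\log_2f\ \le\ f+O(f^{3/5}\log f).$$

**(iii) A polynomial that follows these signs.** Let $Z$ consist of the $\tau\in Z_0$ with $|\tau|>R$. Add $R$ or $-R$, or both, as needed so that $\Pi(t)=\prod_{\tau\in Z}(1-t/\tau)$ satisfies $g\Pi\ge0$ for $|t|>R$.

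Put $\lambda=\sum_{\tau\in Z}1/\tau$. Let $d$ be the least even integer exceeding $R\sum_{\tau\in Z}1/|\tau|$, and $\ell$ the least even integer exceeding $6R\log_2f$. With $T_\ell$ the Chebyshev polynomial, define
$$W(t)=\Pi(t)\,(1+\lambda t/d)^d\,T_\ell(t/R)^2\,t^2(t+\beta)^2(1-\beta t)^2 .$$
Then $\deg W\le D+16$, and $gW\ge0$ for $|t|>R$. On $[-R,R]$, the first two factors lie in $[0,e^{-\lambda t}]$ and $[0,e^{\lambda t}]$ respectively. Hence
$$0\le W\le(1+t^2)^3w\le8f^6w\qquad\text{on }[-R,R].\tag{3}$$

At $t=\mathrm i$, every factor has modulus at least $1$, and
$$|T_\ell(\mathrm i/R)|=\cosh\big(\ell\operatorname{arsinh}(1/R)\big)\ge\tfrac12(1+1/R)^\ell\ge\tfrac12f^6.$$
So $|W(\mathrm i)|\ge f^{12}/4$. All roots of $W$ are real, so $|W'(\mathrm i)/W(\mathrm i)|\le\deg W=O(f)$. It follows that $N/W$ and its derivative are $O(f^{-11})$ at $\pm\mathrm i$.

**Combining.** Let $H_0$ be the real polynomial of degree at most $3$ that matches $N/W$ and its derivative at $\pm\mathrm i$. Its coefficients are $O(f^{-11})$, so $|H_0|\le\eta(1+t^2)^2$ on $\mathbb R$ for some $\eta=O(f^{-11})$. Put $H=H_0-\eta(1+t^2)^2$, so that $-2\eta\le H/(1+t^2)^2\le0$.

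By construction, $(N-WH)/(1+t^2)^2$ is a polynomial of degree at most $\deg W$. If $m\ge D+17$, its integral against $g$ vanishes. Using (2) and (3), we obtain
$$\Lambda(r)=\int gW\frac H{(1+t^2)^2}\le2\eta\int_{-R}^R(-g)_+W\le2\eta\cdot2f\cdot8f^6\cdot42f^3E=O(1/f)\,E .$$
For large $f$, this contradicts (1). ∎

## C Proof of Theorem 3

### C.1 Parts (a) and (c)

Apply Lemma 1 with the rule of Theorem 2. The encoder lists the powers $\phi,\phi^2,\dots,\phi^{m(f)}$ of each feature. It is continuous and semialgebraic, hence tame. In (c), take $G=\lfloor q/L\rfloor$ with $q=\lfloor p/(8f)\rfloor$. The lower bound in (a) was proved in Appendix A.3.

### C.2 Part (b)

We use four facts about definable sets (van den Dries, 1998, Ch. 3, 4, 6 and 8).

- **Cell decomposition.** Finitely many definable sets and maps admit a common finite cylindrical decomposition into cells, such that each set is a union of cells and each map is continuous on the cells of its domain. Some coordinate projection maps a given $r$-dimensional cell homeomorphically onto an open subset of $\mathbb R^r$.
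- **Fibre dimension.** If a definable set of dimension at most $r+q$ is projected to $\mathbb R^r$, the points whose fibres have dimension above $q$ form a nowhere dense set.
- **Definable choice.** A definable family of nonempty sets has a definable selection.
- **Triangulation.** A compact definable set of dimension $q$ is homeomorphic to a finite $q$-dimensional complex, and so has covering dimension $q$.

Let $q=\lfloor p/(f+1)\rfloor$, which is at most $K-2$. By Lemma 2, it suffices to show that a mean-pooled DeepSet with tame encoder $\rho$ is $q$-confusable.

**(i) A step that adds few dimensions.** Subtracting a constant, assume $\rho(\mathbf 1/K)=0$. Let $\Sigma_j$ be the set of sums of $j$ encodings. These sets are compact, definable and nested, with $\Sigma_0=\{0\}$ and $\dim\Sigma_{f+1}\le p$. So there is $j\le f$ with
$$\dim\Sigma_{j+1}\le r+q,\qquad\text{where }r=\dim\Sigma_j .$$

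An $r$-dimensional cell of $\Sigma_j$ provides a coordinate projection $\pi:\mathbb R^p\to\mathbb R^r$, an open ball $U\subset\mathbb R^r$, and a continuous definable map $\gamma:U\to\Sigma_j$ with $\pi\gamma(w)=w$. When $r=0$, balls are single points. After shrinking $U$, every fibre $\Sigma_{j+1}\cap\pi^{-1}(w)$ with $w\in U$ has dimension at most $q$.

Write $\rho_\varepsilon=\rho\circ z_\varepsilon$ and $\delta(\varepsilon)=\max_{\xi\in[0,1]^K}\|\rho_\varepsilon(\xi)\|$. By continuity, $\delta(\varepsilon)\to0$ as $\varepsilon\to0$. Let $U'$ be the ball concentric with $U$ of half the radius. For a small $\varepsilon_0\le1/(2K)$ and all $(w,\varepsilon)\in U'\times(0,\varepsilon_0)$, the map
$$F_{w,\varepsilon}(\xi)=\rho_\varepsilon(\xi)+\gamma\big(w-\pi\rho_\varepsilon(\xi)\big)$$
is defined and continuous on $[0,1]^K$. Its values lie in $\Sigma_{j+1}\cap\pi^{-1}(w)$, a compact set of dimension at most $q$.

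**(ii) Collisions that vary continuously.** Let $\mathcal E_{B,k}$ be the definable set of $(w,\varepsilon)$ for which $F_{w,\varepsilon}$ takes equal values on some $(B,k)$-pair. On this set, select such a pair $(\xi_{B,k},\xi'_{B,k})(w,\varepsilon)$ definably.

Take a cell decomposition for $U'\times(0,\varepsilon_0)$, all the sets $\mathcal E_{B,k}$ and all the selections. Above an open base cell $C\subset U'$, the lowest cell within $U'\times(0,\varepsilon_0)$ has the form
$$\mathcal C=\{(w,\varepsilon):w\in C,\ 0<\varepsilon<\chi(w)\},$$
with $\chi$ continuous and positive. Choose a closed ball $V\subset C$, with centre $v_0$ and radius $R>0$. Fix $\varepsilon<\min_V\chi$ small enough that $\delta=\delta(\varepsilon)$ satisfies $2n\delta\le R$.

Call $(B,k)$ good if $\mathcal C\subset\mathcal E_{B,k}$, or equivalently if $(v_0,\varepsilon)\in\mathcal E_{B,k}$. Applying (L) to $F_{v_0,\varepsilon}$, as in Appendix A.3, gives (C1). For good $(B,k)$, the selected pair is continuous in $w\in V$.

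**(iii) One coalition for all clients.** Let $(B_1,k_1),\dots,(B_N,k_N)$ be good, with $N\le n-f$. Suppose $v_{i-1}$ has been constructed, with $\|v_{i-1}-v_0\|\le2(i-1)\delta$. The closed ball of radius $\delta$ around $v_{i-1}$ lies in $V$, and
$$w\longmapsto v_{i-1}+\pi\rho_\varepsilon\big(\xi_{B_i,k_i}(w,\varepsilon)\big)$$
maps it continuously into itself. By Brouwer's theorem, this map has a fixed point $w_i$.

Let $(\xi_i,\xi_i')$ be the pair selected at $(w_i,\varepsilon)$, and put $v_i=w_i-\pi\rho_\varepsilon(\xi_i')$. Then $\|v_i-v_{i-1}\|\le2\delta$, and the equality $F_{w_i,\varepsilon}(\xi_i)=F_{w_i,\varepsilon}(\xi_i')$ reads
$$\rho_\varepsilon(\xi_i)+\gamma(v_{i-1})=\rho_\varepsilon(\xi_i')+\gamma(v_i).$$

**Conclusion.** Summing over $i$ gives
$$\sum_{i=1}^N\rho_\varepsilon(\xi_i)+\gamma(v_0)=\sum_{i=1}^N\rho_\varepsilon(\xi_i')+\gamma(v_N).$$
Both $\gamma(v_0)$ and $\gamma(v_N)$ belong to $\Sigma_j\subset\Sigma_f$, so each is the sum of the encodings of $f$ probits. Take these probits as $\mathbf u$ and $\mathbf u'$. The two pooled means then coincide for every $\mathbf y$, which proves (C2). ∎
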